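# The Down-Up Walk Mixes in $O(k\log \mathrm{diam})$ Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a distribution on $k$-subsets of $[n]$ with a log-concave generating polynomial, and let $\Delta\le\min\{k,n-k\}$ be the diameter of its support. We prove that the down-up walk mixes in $O(k\log(\Delta/\epsilon))$ steps from every starting set. This improves the $O(k\log(k/\epsilon))$ bound of Anari, Liu, Oveis Gharan, Vinzant, and Vuong, and is optimal up to a constant factor for all $n$, $\Delta$, $k\ge2$ and $\epsilon\le1/4$. We also weaken the hypothesis: for $\alpha$-fractionally log-concave distributions with $\alpha>1/2$, the same walk mixes in $O_\alpha(k^{1/\alpha}\log(\Delta/\epsilon))$ steps from every starting set. Both results follow from a warm start theorem that assumes only approximate exchange.

As an application, the up-down walk samples weighted bases of a rank $k$ matroid, and $k$-homogeneous strongly Rayleigh distributions, in $O(n\log(k/\epsilon))$ steps. For matroids and constant $\epsilon$, this gives a sampler that makes $O(n\log^2k)$ independence queries.

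## 1 Introduction

Consider a probability distribution $\mu$ on $\binom{[n]}{k}$ with support $\Omega$ and generating polynomial
$$g_\mu(z)=\sum_S\mu(S)\prod_{i\in S}z_i.$$
We call $\mu$ *log-concave* if $\log g_\mu$ is concave on the positive orthant. Examples include weighted bases of matroids [AOV18] and homogeneous strongly Rayleigh distributions, such as determinantal point processes of fixed size [BBL09, BH20].

One step of the *down-up walk* $P$ deletes a uniformly random element of the current set, leaving a set $W$. It then moves to $W+y$ with probability proportional to $\mu(W+y)$. We write $t_{\rm mix}(P,S_0,\epsilon)$ for the first time at which the walk from $S_0$ is within total variation distance $\epsilon$ of $\mu$. Throughout, $0<\epsilon\le1/4$.

For log-concave $\mu$, Anari, Liu, Oveis Gharan, and Vinzant [ALOV19] bounded the spectral gap of $P$ below by $1/k$. Cryan, Guo, and Mousa [CGM21] showed that relative entropy contracts at the same rate. This gives a mixing time of order $k(\log\log(1/\mu(S_0))+\log(1/\epsilon))$. Anari, Liu, Oveis Gharan, Vinzant, and Vuong [ALOVV21] then removed the dependence on the starting set, proving
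$$t_{\rm mix}(P,S_0,\epsilon)=O(k\log(k/\epsilon)).\tag{1}$$
They noted that coupon collecting gives a matching lower bound when $k$ is not close to $n$. To our knowledge, (1) has remained the best bound that holds for all log-concave distributions and all starting sets.

We show that the quantity inside the logarithm can be reduced from the rank to the *diameter*
$$\Delta=\max_{S,T\in\Omega}|S\setminus T|\ \le\ \min\{k,n-k\}.$$
We assume $\Delta\ge1$, since otherwise there is only one state.

**Theorem 1.** *If $\mu$ is log-concave, then for every $S_0\in\Omega$,*
$$t_{\rm mix}(P,S_0,\epsilon)=O(k\log(\Delta/\epsilon)).$$

Theorem 1 implies (1). For fixed $\epsilon$ it is asymptotically stronger whenever $\Delta=k^{o(1)}$. For bounded diameter it gives mixing in $O(k)$ steps, at a time when a constant fraction of the starting elements have never been touched.

The diameter can be small even if both $k$ and $n-k$ are large. For example, the $k$-sets with at most $r$ elements outside $[k]$ are the bases of a matroid with $\Delta\le2r$. The theorem is also new for uniform distributions on bases, where [CGM21] gives $O(k(\log(\Delta/\epsilon)+\log\log n))$.

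The bound is optimal in every parameter.

**Proposition 2.** *For all $n>k\ge2$, $1\le\Delta\le\min\{k,n-k\}$ and $\epsilon\le1/4$, there are a log-concave $\mu$ of diameter $\Delta$ and a set $S_0\in\Omega$ with*
$$t_{\rm mix}(P,S_0,\epsilon)\ge(k-1)\log\frac{\Delta}{2\epsilon}.$$

In particular, the worst-case mixing time over log-concave distributions on $\binom{[n]}{k}$ is $\Theta(k\log(\min\{k,n-k\}/\epsilon))$ for all $n>k\ge2$.

The hypothesis of Theorem 1 can be relaxed. Following Alimohammadi, Anari, Shiragur, and Vuong [AASV21], call $\mu$ or $g_\mu$ *$\alpha$-fractionally log-concave* if $\log g_\mu(z_1^\alpha,\dots,z_n^\alpha)$ is concave on the positive orthant. The case $\alpha=1$ is log-concavity. Anari, Jain, Koehler, Pham, and Vuong [AJKPV21] proved entropy contraction for this class. Their mixing bounds require a starting set whose probability is not too small.

**Theorem 3.** *If $\mu$ is $\alpha$-fractionally log-concave with $1/2<\alpha\le1$, then for every $S_0\in\Omega$,*
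$$t_{\rm mix}(P,S_0,\epsilon)=O_\alpha\big(k^{1/\alpha}\log(\Delta/\epsilon)\big).$$

The range of $\alpha$ cannot be enlarged. The polynomial $z_1z_2+z_3z_4$ is $1/2$-fractionally log-concave, and its down-up walk never moves.

Both theorems come from a statement that involves no concavity. For $K\ge1$, say that $\mu$ has *$K$-exchange* if for all $S,T\in\binom{[n]}k$ and $i\in S\setminus T$,
$$\mu(S)\mu(T)\le K\sum_{j\in T\setminus S}\mu(S-i+j)\,\mu(T+i-j).\tag{2}$$
This is the approximate exchange property of [ALOVV21], with a sum in place of a maximum.

**Theorem 4.** *Suppose that $\mu$ has $K$-exchange, and let $t_1=\lceil k\log(4\Delta/\epsilon)\rceil+k$. For every $S_0\in\Omega$ there is a probability distribution $\pi$ such that*
$$P^{t_1}(S_0,\cdot)\ge(1-\epsilon)\pi\qquad\text{and}\qquad \mathcal D_{\rm KL}(\pi\,\|\,\mu)\le\Big(\frac{\Delta(1+\log K)}{\epsilon}\Big)^{O(1)}.$$

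Taking complements turns the down-up walk into the *up-down walk*. This walk adds a uniformly random $x\notin S$, and then deletes $y\in S+x$ with probability proportional to $\mu(S+x-y)$. Each step involves only $k+1$ elements, and the spanning tree sampler of [RTF18, ALOVV21] is of this form. Bound (1) gives it a mixing time of $O(n\log(n/\epsilon))$, which Theorem 1 improves as follows.

**Corollary 5.** *Let $\mu$ be a $k$-homogeneous strongly Rayleigh distribution, or let $\mu(S)\propto\prod_{i\in S}w_i$ on the bases of a rank $k$ matroid, with positive weights. The up-down walk mixes in $O(n\log(k/\epsilon))$ steps from every set in the support. In the matroid case, a sample within total variation distance $\epsilon$ can be drawn with $O(n\log(k+1)\log(k/\epsilon))$ independence queries.*

Anari, Liu, and Vuong [ALV22] analyze multi-step up-down walks for strongly Rayleigh distributions using estimates of the marginals, with bounds that contain powers of $\log n$. Corollary 5 needs no such estimates.

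### 1.1 Techniques

We keep the outline of [ALOVV21]: approximate exchange gives a warm start, and entropy contraction finishes the proof. Their argument waits until all $k$ starting elements have been resampled, and then bounds the density with respect to $\mu$ by $2^{O(k^2)}$. The wait costs $k\log k$ steps, and so does the decay from that density. We need to avoid both costs.

First, we show that each *small* set is contained in the current state with probability not much larger than under $\mu$. A union bound over the steps of the walk would lose a factor of $k$ for each element. Instead, we use exchange to charge the insertion of an unlikely element to insertions of elements outside a fixed set of $\Omega$. There are only $O(\Delta)$ such insertions per $k$ steps, in expectation.

Second, we pass from small sets to entire states. Average the law of the walk over $k$ consecutive times, and consider a state at which the density of this average is very large. There are three cases.

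- Many exchanges lead to states of much smaller density. Such states have little mass, because the average is nearly invariant under $P$.
- Only a few exchanges do so, but they lead to states of much larger $\mu$-weight. Then the state contains a small set that is unlikely under $\mu$, and the first step applies.
- The states of large density make up a noticeable fraction of several neighborhoods of the state. An isoperimetric argument shows that such states also have little mass.

Finally, a maximal inequality removes the time average. This use of maximal inequalities in mixing time analysis is due to Basu, Hermon, and Peres [BHP17].

### 1.2 Structure of the Paper

Section 2 collects the known facts that we use. Section 3 derives Theorems 1, 3 and 4 from three lemmas, proves the lemma about small sets, and proves Proposition 2. The other two lemmas are proved in Sections 4 and 5. Section 6 proves Corollary 5.

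## 2 Preliminaries

Logarithms are natural. For a measure $\nu$ on $\Omega$ and a family $A$ of $k$-sets, $\nu(A)$ is the mass of $A$. For a subset $X\subseteq[n]$ we use square brackets:
$$\nu[X]=\sum_{S\supseteq X}\nu(S).$$

### 2.1 Matroids

A nonempty family $\Omega\subseteq\binom{[n]}k$ is the family of bases of a matroid if for all $S,T\in\Omega$ and $i\in S\setminus T$, some $j\in T\setminus S$ has $S-i+j\in\Omega$. By (2), this holds for the support of any distribution with $K$-exchange.

**Theorem 6** ([GGMS87]). *If every edge of the polytope $\mathrm{conv}\{\mathbf 1_S:S\in\Omega\}$ joins two sets $S,T$ with $|S\setminus T|=1$, then $\Omega$ is the family of bases of a matroid.*

### 2.2 Fractionally Log-Concave Polynomials

Fractional log-concavity is preserved by positive scalings of the variables, by setting variables to $1$, and by nonzero limits. This gives the following standard fact.

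**Lemma 7.** *If $\mu$ is $\alpha$-fractionally log-concave, then so is its restriction to any nonempty face of $\mathrm{conv}\{\mathbf 1_S:S\in\Omega\}$.*

*Proof.* Let the face be the set on which $\langle v,\cdot\rangle$ attains its maximum $c$. Its generating polynomial is the limit of $\tau^{-c}g_\mu(\tau^{v_1}z_1,\dots,\tau^{v_n}z_n)$ as $\tau\to\infty$. ∎

In particular, the law of $S\setminus X$ given $S\supseteq X$ is $\alpha$-fractionally log-concave.

**Theorem 8** ([AJKPV21, Theorem 4]). *Let $\mu$ be $\alpha$-fractionally log-concave on $\binom{[n]}k$, and let $\nu$ be any distribution on $\binom{[n]}k$. Let $\mu_1$ and $\nu_1$ be the laws of a uniformly random element of a set drawn from $\mu$ and $\nu$. Then*
$$\mathcal D_{\rm KL}(\nu_1\|\mu_1)\le\frac1{\alpha k}\mathcal D_{\rm KL}(\nu\|\mu).$$

### 2.3 Down-Up Random Walk

When $|S\setminus T|=1$ we have $P(S,T)=\mu(T)/(k\,\mu[S\cap T])$, so $P$ is reversible with respect to $\mu$. It is irreducible when $\Omega$ is the family of bases of a matroid.

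The next lemma is due to [CGM21] when $\alpha=1$. For other $\alpha$ it follows from the local-to-global argument of [AJKPV21]. We include that argument because their statement concerns multi-step walks.

**Lemma 9.** *If $\mu$ is $\alpha$-fractionally log-concave with $1/2<\alpha\le1$, then every distribution $\nu$ on $\Omega$ satisfies*
$$\mathcal D_{\rm KL}(\nu P\|\mu)\le(1-\rho)\,\mathcal D_{\rm KL}(\nu\|\mu),\qquad \rho=\Big(1-\frac1{2\alpha}\Big)k^{-1/\alpha}.$$

*Proof.* The case $k=1$ is trivial, so let $k\ge2$. List the elements of a random set in uniformly random order. Let $\mathcal D_j$ be the divergence between the laws of the first $j$ entries under $\nu$ and under $\mu$. The chain rule, and Theorem 8 applied conditionally on these entries, give
$$\mathcal D_{j+1}-\mathcal D_j\le\frac{\mathcal D_k-\mathcal D_j}{\alpha(k-j)}.$$
Put $\beta=1/\alpha\in[1,2)$. Iterating over $j=0,\dots,k-2$ gives $\mathcal D_k-\mathcal D_{k-1}\ge\mathcal D_k\prod_{m=2}^k(1-\beta/m)$. For $m\ge3$,
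$$\Big(\frac{m-1}{m-2}\Big)^\beta\ge1+\frac\beta{m-2}\ge\frac1{1-\beta/m}.$$
So the product is at least $(1-\beta/2)(k-1)^{-\beta}\ge\rho$. Finally, $\mathcal D_{\rm KL}(\nu P\|\mu)\le\mathcal D_{k-1}$ by data processing. ∎

**Theorem 10** (Starr [Sta66]; see [BHP17, Theorem 2.3]). *If $P$ is a finite irreducible chain that is reversible with respect to $\mu$, then $\|\sup_{s\ge0}|P^{2s}f|\|_2\le2\|f\|_2$ for all $f\in L^2(\mu)$.*

Applying this to $f$ and to $Pf$ gives
$$\Big\|\sup_{s\ge0}|P^sf|\Big\|_2\le4\|f\|_2.\tag{3}$$

## 3 Mixing Time Analysis

We use three lemmas. The first is proved in Section 5. For $\alpha=1$ it is essentially the exchange lemma of [ALOVV21].

**Lemma 11.** *If $\mu$ is $\alpha$-fractionally log-concave with $1/2<\alpha\le1$, then it has $\kappa^\Delta$-exchange, where $\kappa=4/(2\alpha-1)^2$.*

The second lemma bounds the probability of containing a given set. Let $S_0,S_1,\dots$ be the walk. In step $s\ge1$, let $W_s\subset S_{s-1}$ be the set left after the deletion, and let $a_s$ be the inserted element. Thus $S_s=W_s+a_s$. A step that puts the deleted element back counts as both a deletion and an insertion.

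Fix a time $t_0$. Let $R$ be the set of elements of $S_0$ that are not deleted in the first $t_0$ steps, and let $\mathcal G$ be the event that $\mu[R]\ge1/2$.

**Lemma 12.** *Suppose that $\mu$ has $K$-exchange. If $t\ge t_0$ and $B\ge2K\Delta(1+t/k)$, then for every $X\subseteq[n]$,*
$$\Pr[X\subseteq S_t\text{ and }\mathcal G]\le2\big((|X|+1)B\big)^{|X|}\mu[X].$$

The third lemma turns such bounds into a bound on the density. It is proved in Section 4.

**Lemma 13.** *There is an absolute constant $C$ with the following property. Suppose that $\mu$ has $K$-exchange and that $B\ge2K\Delta$. Let $\nu$ be a nonnegative measure on $\Omega$ of mass at most $1$ such that*
$$\nu(A)-(\nu P)(A)\le1/k\qquad\text{for all }A\subseteq\Omega,\tag{4}$$
$$\nu[X]\le2\big((|X|+1)B\big)^{|X|}\mu[X]\qquad\text{for all }X\subseteq[n].\tag{5}$$
*Then for every integer $D\ge C(\Delta\log B)^8$, the density $h=\nu/\mu$ satisfies*
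$$\nu(\{h\ge e^D\})\le C\Delta D^{-1/8}.$$

We first deduce the theorems.

*Proof of Theorem 4.* Put $t_0=t_1-k$ and $B=2K\Delta(1+t_1/k)$. Each element of $S_0$ belongs to $R$ with probability $(1-1/k)^{t_0}$. Also,
$$\sum_{i\in S_0}(1-\mu[\{i\}])=\mathbb E_{T\sim\mu}|S_0\setminus T|\le\Delta.$$
Markov's inequality and a union bound give
$$\Pr[\mathcal G^c]\le2\,\mathbb E\big[1-\mu[R]\big]\le2\Delta e^{-t_0/k}\le\epsilon/2.$$

For $t\ge t_0$, let $\nu_t(S)=\Pr[S_t=S\text{ and }\mathcal G]$. The event $\mathcal G$ is determined by the first $t_0$ steps, so $\nu_{t+1}=\nu_tP$. Define
$$\nu=\frac1k\sum_{t=t_0}^{t_1-1}\nu_t,\qquad h=\nu/\mu.$$
Then $\nu-\nu P=(\nu_{t_0}-\nu_{t_1})/k$, which gives (4). Lemma 12 gives (5). By Lemma 13, there is a $D=O((\Delta\log B/\epsilon)^8)$ with $\nu(\{h\ge e^D\})\le\epsilon/2$. So the family $G=\{h<e^D\}$ has $\nu(G)\ge1-\epsilon$.

It remains to remove the time average. For $t_0\le t<t_1$, put $f_t=\mathbf 1_G\,\nu_t/(k\mu)$. These functions are nonnegative, and $\sum_tf_t=h\mathbf 1_G\le e^D$. Consider the measure
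$$\sigma=\sum_t(f_t\mu)P^{t_1-t}\ \le\ \frac1k\sum_t\nu_tP^{t_1-t}=\nu_{t_1}\ \le\ P^{t_1}(S_0,\cdot).$$
Its mass is $\nu(G)\ge1-\epsilon$. By reversibility, its density is $F=\sum_tP^{t_1-t}f_t$. Using (3),
$$\|F\|_2^2=\sum_t\langle f_t,P^{t_1-t}F\rangle_\mu\le\Big\langle\sum_tf_t,\ \sup_sP^sF\Big\rangle_\mu\le4e^D\|F\|_2.$$
Let $\pi=\sigma/\sigma(\Omega)$. Then $P^{t_1}(S_0,\cdot)\ge(1-\epsilon)\pi$, and Jensen's inequality gives
$$\mathcal D_{\rm KL}(\pi\|\mu)\le\log\|\pi/\mu\|_2^2\le2D+\log64.$$
Since $\log B=O(\log K+\log(\Delta/\epsilon))$, this is the claimed bound. ∎

*Proof of Theorems 1 and 3.* By Lemma 11, we may apply Theorem 4 with $\log K=O_\alpha(\Delta)$ and with $\epsilon/2$ in place of $\epsilon$. The resulting $\pi$ has $\mathcal D_{\rm KL}(\pi\|\mu)\le(\Delta/\epsilon)^{O_\alpha(1)}$. Lemma 9 and Pinsker's inequality give
$$\|P^{t_1+s}(S_0,\cdot)-\mu\|_{\rm TV}\le\frac\epsilon2+\sqrt{\tfrac12e^{-\rho s}\,\mathcal D_{\rm KL}(\pi\|\mu)}.$$
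This is at most $\epsilon$ for some $s=O_\alpha(k^{1/\alpha}\log(\Delta/\epsilon))$. Theorem 1 is the case $\alpha=1$. ∎

To prove Lemma 12, we first treat one element at a time.

**Lemma 14.** *Suppose that $\mu$ has $K$-exchange. Let $\mu[Y]>0$ and $x\notin Y$. From any starting set in $\Omega$, the expected number of steps $s\le t$ with $Y\subseteq W_s$ and $a_s=x$ is at most*
$$2K\Delta\Big(1+\frac tk\Big)\frac{\mu[Y+x]}{\mu[Y]}.$$

*Proof.* Suppose that $Z\subseteq[n]$ meets every set of $\Omega$ in at most $z$ elements. The number of insertions of elements of $Z$ exceeds the number of their deletions by at most $z$. Each step deletes an element of $Z$ with probability at most $z/k$. Hence
$$\mathbb E\,\#\{s\le t:a_s\in Z\}\le z(1+t/k).\tag{6}$$

Let $u(W,y)$ be the probability of inserting $y$ into $W$. It equals $\mu(W+y)/\mu[W]$ for $y\notin W$, and $0$ otherwise.

Take a $(k-1)$-set $W\supseteq Y$ with $\mu[W]>0$ and $x\notin W$. For each $T\supseteq Y$ with $x\notin T$, (2) gives
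$$\mu(W+x)\mu(T)\le K\sum_{y\in T\setminus W}\mu(W+y)\,\mu(T+x-y).$$
The set $T'=T+x-y$ contains $Y+x$ and does not contain $y$. The pair $(T',y)$ determines $T$. Sum over $T$, add the terms with $x\in T$, and divide by $\mu[W]$. This gives
$$u(W,x)\,\mu[Y]\le u(W,x)\,\mu[Y+x]+K\sum_{T'\supseteq Y+x}\mu(T')\sum_{y\notin T'}u(W,y).\tag{7}$$
This also holds when $x\in W$, because the left side is then zero.

The expectation in the lemma is $N=\sum_{s\le t}\mathbb E[\mathbf 1_{Y\subseteq W_s}u(W_s,x)]$. Apply (7) and drop the indicator on the right. Then use (6) with $Z=\{x\}$, $z=1$, and with $Z=[n]\setminus T'$, $z=\Delta$. We obtain
$$N\mu[Y]\le(1+K\Delta)(1+t/k)\,\mu[Y+x].\qquad∎$$

*Proof of Lemma 12.* We may assume that $\mu[X]>0$. Suppose that $X\subseteq S_t$ and that $\mathcal G$ holds. Let $X_0$ consist of the elements of $X\cap S_0$ that are not deleted up to time $t$. Since $X_0\subseteq R$, we have $\mu[X_0]\ge1/2$.

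Every other element of $X$ has been inserted at least once. List these elements as $x_1,\dots,x_r$, in the order of their last insertion times $s_1<\dots<s_r\le t$. Put $X_i=X_0+x_1+\dots+x_i$. Then
$$X_{i-1}\subseteq W_{s_i}\quad\text{and}\quad a_{s_i}=x_i\qquad(1\le i\le r).\tag{8}$$

Now fix a sequence $x_1,\dots,x_r$ of distinct elements of $X$ whose complement $X_0$ in $X$ has $\mu[X_0]\ge1/2$. Sum the probability of (8) over all $s_1<\dots<s_r\le t$. We sum over $s_r$ first, conditionally on the history up to $s_{r-1}$, then over $s_{r-1}$, and so on. By the Markov property and Lemma 14, the total is at most
$$\prod_{i=1}^rB\,\frac{\mu[X_i]}{\mu[X_{i-1}]}=B^r\frac{\mu[X]}{\mu[X_0]}\le2B^{|X|}\mu[X].$$
There are at most $(|X|+1)^{|X|}$ sequences, including the empty one. A union bound finishes the proof. ∎

We end the section with the lower bound, which is a coupon collector argument.

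*Proof of Proposition 2.* Put $\delta=\epsilon/(4\Delta)$, $S_0=[k]$, and
$$g_\mu=\prod_{i=1}^{\Delta}\big(\delta z_i+(1-\delta)z_{k+i}\big)\prod_{i=\Delta+1}^kz_i.$$
This polynomial is log-concave, and its support has diameter $\Delta$.

Let $t\le(k-1)\log(\Delta/(2\epsilon))$, and let $Z$ count the elements of $[\Delta]$ that are not deleted in the first $t$ steps. Then $m=\mathbb EZ=\Delta(1-1/k)^t\ge2\epsilon$. Since $1-2/k\le(1-1/k)^2$, we also have $\mathbb EZ^2\le m+m^2$. Therefore
$$\Pr[Z>0]\ge\frac m{1+m}\ge\frac{4\epsilon}3.$$
A sample from $\mu$ meets $[\Delta]$ with probability at most $\epsilon/4$. So the total variation distance at time $t$ exceeds $\epsilon$. ∎

## 4 From Inclusion Probabilities to Densities

This section proves Lemma 13. Throughout, $\mu$ has $K$-exchange and $S_0$ is any fixed member of $\Omega$. For $S\in\Omega$ we write $J(S)=S\setminus S_0$. Both $J(S)$ and $S_0\setminus S$ have at most $\Delta$ elements.

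### 4.1 Lines and Stars

For $U\subseteq[n]$, define
$$\Omega_U=\{T\in\Omega:\ U\setminus S_0\subseteq T\subseteq U\}.$$
If $J$ is disjoint from $S_0$, then $\Omega_{S_0\cup J}$ consists of the states $T$ with $J(T)=J$.

For $S\in\Omega$ and $Y\subseteq[n]\setminus S$, define
$$Q(S,Y)=\Omega\cap\big(\{S\}\cup\{S-j+y:\ j\in S\cap S_0,\ y\in Y\}\big).$$
The *blocks* of $S$ are the following families.

- The *lines* $Q(S,\{y\})=\Omega_{S+y}$, for $y\in S_0\setminus S$. We index a line by the $(k+1)$-set $S+y$. Every state lies on at most $\Delta$ lines.
- The *star* $Q^+(S)=Q(S,[n]\setminus(S\cup S_0))$. Every state $T$ lies in the stars of at most $1+\Delta^2$ states. Indeed, if $T=S-j+y$ lies in $Q^+(S)$, then $j\in S_0\setminus T$ and $y\in T\setminus S_0$.

For both kinds of block, $Y$ meets every set of $\Omega$ in at most $\Delta$ elements.

The next two lemmas draw global conclusions from information about blocks.

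**Lemma 15.** *For $S\in\Omega$ and $J=J(S)$,*
$$\mu[J]\le(\Delta+1)\Big(\frac{K\mu(Q^+(S))}{\mu(S)}\Big)^{\Delta}\mu(\Omega_{S_0\cup J}).$$

*Proof.* Let $r_i$ be the mass of the sets $T\supseteq J$ with $|T\setminus S_0|=|J|+i$. Then $r_0=\mu(\Omega_{S_0\cup J})$ and $\mu[J]=r_0+\dots+r_\Delta$.

For a set $T$ counted by $r_i$ with $i\ge1$, choose $y\in T\setminus(S_0\cup J)$. Then $y\notin S$, and (2) gives
$$\mu(T)\mu(S)\le K\sum_{j\in S\setminus T}\mu(T-y+j)\,\mu(S-j+y).$$
Every $j$ here lies in $S\cap S_0$, because $J\subseteq T$. So $T-y+j$ is counted by $r_{i-1}$, and $S-j+y$ lies in $Q^+(S)$ if it has positive mass. For fixed $j$ and $y$, the map $T\mapsto T-y+j$ is injective.

Summing over $T$ gives $r_i\,\mu(S)\le Kr_{i-1}\,\mu(Q^+(S))$. The lemma follows, since $K\mu(Q^+(S))\ge\mu(S)$. ∎

**Lemma 16.** *Let $A\subseteq\Omega$ and $0<\gamma\le1$. Suppose that $\mu(A\cap Q)\ge\gamma\mu(Q)$ for every line $Q$ that meets $A$. Then, whenever $\Omega_U$ meets $A$,*
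$$\mu(A\cap\Omega_U)\ge\Big(\frac\gamma{K\Delta}\Big)^{\Delta}\mu(\Omega_U).$$

*Proof.* For $T\in\Omega_U$ we have $U\setminus T\subseteq S_0\setminus T$, so $|U|-k\le\Delta$. We prove the bound with the exponent $|U|-k$, by induction on $|U|$. It is trivial when $|U|=k$.

Otherwise choose $S\in A\cap\Omega_U$ and $y\in U\setminus S$, and put $V=S+y$. Then $\Omega_V$ is a line that meets $A$. We claim that for every $x\in V\cap S_0$,
$$\mu(V-x)\,\mu(\Omega_U)\le K\mu(\Omega_V)\,\mu(\Omega_{U-x}).\tag{9}$$
This is the complemented form of an inequality in the warm start argument of [ALOVV21].

To prove (9), note that the sets $T\in\Omega_U$ with $x\notin T$ contribute $\mu(V-x)\mu(\Omega_{U-x})$ to the left side. If $T\in\Omega_U$ contains $x$, then (2) gives
$$\mu(T)\mu(V-x)\le K\sum_{z\in V\setminus T}\mu(T-x+z)\,\mu(V-z).$$
Here $z\in(V\cap S_0)-x$, and $T-x+z$ lies in $\Omega_{U-x}$ if it has positive mass. For fixed $z$, the map $T\mapsto T-x+z$ is injective. So these sets contribute at most
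$$K\mu(\Omega_{U-x})\sum_{z\in(V\cap S_0)-x}\mu(V-z).$$
Adding the two contributions proves (9).

Let $Z=\{x\in V\cap S_0:V-x\in A\}$. By hypothesis, $\sum_{x\in Z}\mu(V-x)\ge\gamma\mu(\Omega_V)$. Summing (9) over $Z$ therefore gives
$$\sum_{x\in Z}\mu(\Omega_{U-x})\ge\frac\gamma K\,\mu(\Omega_U).$$
For $x\in Z$, the family $\Omega_{U-x}$ contains $V-x\in A$, so the induction hypothesis applies to it. Each member of $\Omega_U$ lies in at most $\Delta$ of these families. Hence
$$\Delta\,\mu(A\cap\Omega_U)\ge\sum_{x\in Z}\mu(A\cap\Omega_{U-x})\ge\Big(\frac\gamma{K\Delta}\Big)^{|U|-k-1}\frac\gamma K\,\mu(\Omega_U).\qquad∎$$

### 4.2 Proof of Lemma 13

For each integer $\ell\ge D$, put
$$b=\ell^{3/4},\qquad\lambda=\lceil\ell^{1/2}\rceil,\qquad M=2\big((\Delta+\lambda+1)B\big)^{\Delta+\lambda}.$$
By (5), $\nu[X]\le M\mu[X]$ whenever $|X|\le\Delta+\lambda$.

If $C$ is large, then $\ell$ is large, and each of $\Delta$, $\log K$ and $\log B$ is at most $\ell^{1/8}$. We may therefore assume that
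$$\ell-2b\ge1,\qquad e^{-b}\le\tfrac12,\qquad1+\lambda e^b\le e^{2b},\qquad3e\Delta^2\le e^{b/2},\tag{10}$$
$$4K\Delta\lambda\,2^\Delta(2\Delta\lambda+1)^\lambda M\le e^{b/2},\tag{11}$$
$$(\Delta+1)\big(K^2\Delta e^{12b}\big)^\Delta M<e^\ell.\tag{12}$$
Indeed, the logarithms of the left sides of (11) and (12) are $O(\ell^{5/8})$ and $O(\ell^{7/8})$, respectively.

Define
$$A_\ell=\{e^\ell\le h<e^{\ell+1}\},\qquad H_\ell=\{h\ge e^{\ell-2b}\}.$$
Since $\nu$ has mass at most $1$, we have $\mu(H_\ell)\le e^{2b-\ell}$. For $S\in A_\ell$ and $j\in S\cap S_0$, let
$$\theta_j(S)=\frac{\mu(\{T\in\Omega\setminus H_\ell:\ T\supseteq S-j\})}{\mu(S)}.$$
Call a block $Q$ *sparse* (at level $\ell$) if $\mu(Q\cap H_\ell)\le e^{-3b}\mu(Q)$. We divide the states $S\in A_\ell$ into three types:

- $S$ is *leaky* if $\sum_{j\in S\cap S_0}\min\{1,e^{-b}\theta_j(S)\}>\lambda$;
- $S$ is *trapped* if it is not leaky and one of its blocks is sparse;
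- $S$ is *dense* if it is not leaky and none of its blocks is sparse.

**Claim 17.** *The leaky states of all levels $\ell\ge D$ have total $\nu$-mass at most $96(\Delta+1)D^{-1/8}$.*

*Proof.* Let $\psi(x)=1-(\log x)^{-1/8}$ for $x\ge e$, and let $\psi(x)=0$ for $x<e$. This function is nondecreasing and takes values in $[0,1]$. For each $(k-1)$-set $W$ with $\mu[W]>0$, define
$$\mathcal E_W=\sum_{\{S,T\}:\ S,T\supset W}\frac{\mu(S)\mu(T)}{\mu[W]}\big(h(S)-h(T)\big)\big(\psi(h(S))-\psi(h(T))\big).$$
The sum is over unordered pairs of states, and every term is nonnegative. By reversibility,
$$\sum_W\mathcal E_W=k\sum_S(\nu-\nu P)(S)\,\psi(h(S))\le1.\tag{13}$$
The inequality follows by applying (4) to $A=\{\psi(h)>r\}$ and integrating over $r\in[0,1]$.

On each of the intervals $[e^{\ell-2b},e^{\ell-b}]$ and $[e^{\ell-b},e^\ell]$, the function $\psi$ increases by at least
$$\eta=\tfrac18b\,\ell^{-9/8}=\tfrac18\ell^{-3/8}.$$
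Fix $S\in A_\ell$ and $j\in S\cap S_0$, and let $W=S-j$.

Suppose first that the states $T\supset W$ with $h(T)<e^{\ell-b}$ have mass at least $\mu[W]/2$. Pairing them with $S$ gives
$$\mathcal E_W\ge\frac{\mu(S)}2\cdot\frac{h(S)}2\cdot\eta=\frac\eta4\,\nu(S).$$
Otherwise, the states $T\supset W$ with $h(T)\ge e^{\ell-b}$ have mass at least $\mu[W]/2$. Pairing them with the supersets of $W$ outside $H_\ell$ gives
$$\mathcal E_W\ge\frac{\theta_j(S)\mu(S)}2\cdot\frac{e^{\ell-b}}2\cdot\eta\ge\frac\eta{4e}\,e^{-b}\theta_j(S)\,\nu(S).$$
In both cases, $\mathcal E_{S-j}\ge\frac\eta{12}\nu(S)\min\{1,e^{-b}\theta_j(S)\}$. So a leaky state satisfies
$$\sum_{j\in S\cap S_0}\mathcal E_{S-j}\ge\frac{\eta\lambda}{12}\,\nu(S)\ge\frac{D^{1/8}}{96}\,\nu(S).$$

A given $W$ equals $S-j$ for at most $|S_0\setminus W|\le\Delta+1$ pairs with $S\in\Omega$ and $j\in S\cap S_0$. Sum over the leaky states of all levels and apply (13). ∎

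**Claim 18.** *The trapped states in $A_\ell$ have $\nu$-mass at most $e^{-b/2}$.*

*Proof.* Put $\delta=2K\Delta\lambda e^{-b}$. We first show that if $S$ is trapped and $J=J(S)$, then there is a set $X\subseteq S\cap S_0$ with
$$|X|\le\lambda,\qquad\mu[J\cup X]\le\delta\,\mu[J].\tag{14}$$

Let $X=\{j\in S\cap S_0:\theta_j(S)\ge e^b\}$ and $L=(S\cap S_0)\setminus X$. Since $S$ is not leaky, $|X|\le\lambda$ and $\sum_{j\in L}\theta_j(S)\le\lambda e^b$.

Let $Q=Q(S,Y)$ be a sparse block of $S$. Put $m_j=\sum_{y\in Y}\mu(S-j+y)$, so that $\mu(Q)=\mu(S)+\sum_{j\in S\cap S_0}m_j$. Separating the states inside and outside $H_\ell$, and using $S\in H_\ell$, we get
$$\begin{aligned}\mu(S)+\sum_{x\in L}m_x&\le\mu(Q\cap H_\ell)+\lambda e^b\mu(S)\\&\le(1+\lambda e^b)\,\mu(Q\cap H_\ell)\le e^{-b}\mu(Q).\end{aligned}\tag{15}$$
Consequently some $j\in X$ has $m_j\ge\mu(Q)/(2\lambda)$. Fix this $j$.

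For $T\supseteq J\cup X$ and $y\in Y$, apply (2) to the sets $T$ and $S-j+y$ and the element $j$. Every element of $(S-j+y)\setminus T$ is either $y$ or a member of $L$. Hence
$$\mu(T)\mu(S-j+y)\le K\,\mathbf 1_{y\notin T}\,\mu(T-j+y)\mu(S)+K\sum_{x\in L\setminus T}\mu(T-j+x)\mu(S-x+y).$$
Sum this over $T$ and $y$. The sets $T-j+y$ and $T-j+x$ contain $J$. A given state $T'$ equals $T-j+y$ for at most $|T'\cap Y|\le\Delta$ pairs $(T,y)$. For fixed $x$, the map $T\mapsto T-j+x$ is injective. Together with (15), this gives
$$\mu[J\cup X]\,m_j\le K\mu[J]\Big(\Delta\mu(S)+\sum_{x\in L}m_x\Big)\le K\Delta e^{-b}\mu[J]\,\mu(Q).$$
This proves (14).

There may be too many sets $X$ satisfying (14) for a union bound. We cover them by a small family, using the usual branching argument for hitting sets. Fix $J\subseteq[n]\setminus S_0$ with $\mu[J]>0$. Build a tree whose nodes are subsets $Z\subseteq S_0$, starting from the root $\emptyset$. Call $Z$ *terminal* if $\mu[J\cup Z]\le2\delta\mu[J]$. If $Z$ is not terminal and $|Z|<\lambda$, its children are the sets $Z+x$ with $x\in S_0$ and
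$$\Pr_{T\sim\mu}[x\notin T\mid T\supseteq J\cup Z]\ge\frac1{2\lambda}.$$
These probabilities sum to at most $\Delta$ over $x\in S_0$. So each node has at most $2\Delta\lambda$ children, and the tree has at most $(2\Delta\lambda+1)^\lambda$ nodes.

Every $X\subseteq S_0$ satisfying (14) contains a terminal node. Indeed, if a node $Z\subseteq X$ is not terminal, then
$$\Pr_{T\sim\mu}[X\not\subseteq T\mid T\supseteq J\cup Z]>\tfrac12.$$
Thus $|Z|<|X|\le\lambda$, and by a union bound $Z$ has a child contained in $X$. Descending from the root, we reach a terminal node inside $X$.

Every trapped state therefore contains $J\cup Z$ for some $J$ and some terminal node $Z$ of the tree for $J$. Each such set has $\nu[J\cup Z]\le2\delta M\mu[J]$. Moreover,
$$\sum_{J\subseteq[n]\setminus S_0}\mu[J]=\mathbb E_{T\sim\mu}\,2^{|T\setminus S_0|}\le2^\Delta.$$
So the trapped states have $\nu$-mass at most $2\delta M(2\Delta\lambda+1)^\lambda2^\Delta$. By (11), this is at most $e^{-b/2}$. ∎

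**Claim 19.** *The dense states in $A_\ell$ have $\nu$-mass at most $e^{-b/2}$.*

*Proof.* Every block $Q$ of a dense state satisfies $\mu(Q)\le e^{3b}\mu(Q\cap H_\ell)$. By the overlap bounds of Section 4.1, the masses of the stars of dense states sum to at most $(1+\Delta^2)e^{5b-\ell}$. Likewise, the masses of the lines through dense states sum to at most $\Delta e^{5b-\ell}$.

Put $\gamma=e^{-6b}$. Start with the family of dense states and prune it in two stages.

1. Remove every $S$ with $\mu(S)<\gamma\mu(Q^+(S))$.
2. While some line $Q$ meets the remaining family in a nonempty subfamily of mass less than $\gamma\mu(Q)$, remove that subfamily.

Each line is used at most once. So the total $\mu$-mass removed is at most
$$\gamma(1+\Delta+\Delta^2)e^{5b-\ell}\le3\Delta^2e^{-b-\ell}.$$
Since $h<e^{\ell+1}$ on $A_\ell$, the $\nu$-mass removed is at most $3e\Delta^2e^{-b}\le e^{-b/2}$. It remains to show that the surviving family $A^*$ is empty.

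Suppose that $S\in A^*$, and let $J=J(S)$. The first stage bounds the ratio in Lemma 15 by $K/\gamma$. The second stage ensures that Lemma 16 applies to $A^*$. Together, the two lemmas give
$$\mu[J]\le(\Delta+1)\Big(\frac K\gamma\Big)^\Delta\Big(\frac{K\Delta}\gamma\Big)^\Delta\mu(A^*\cap\Omega_{S_0\cup J}).$$
By (5) and (12),
$$\nu(A^*\cap\Omega_{S_0\cup J})\le\nu[J]\le M\mu[J]<e^\ell\,\mu(A^*\cap\Omega_{S_0\cup J}).$$
This contradicts the fact that $h\ge e^\ell$ on $A^*$. ∎

The three claims give
$$\nu(\{h\ge e^D\})\le96(\Delta+1)D^{-1/8}+2\sum_{\ell\ge D}e^{-\ell^{3/4}/2}=O(\Delta D^{-1/8}).$$
This proves Lemma 13. ∎

## 5 Approximate Exchange Property

We now prove Lemma 11. As in [ALOVV21], we treat pairs of sets at distance two and then induct on the distance. The induction is theirs, arranged here to allow zero coefficients. The first step below is the edge-length argument of [AASV21].

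*Proof of Lemma 11.* We show that for $S,T\in\Omega$ with $|S\setminus T|=m$, and for $i\in S\setminus T$,
$$\mu(S)\mu(T)\le\kappa^{m-1}\max_{j\in T\setminus S}\mu(S-i+j)\,\mu(T+i-j).\tag{16}$$
For $m=1$ this is an equality.

*The support is a matroid.* Suppose that $S$ and $T$ span an edge of the polytope of $\Omega$, and let $m=|S\setminus T|$. Apply Lemma 7 to this edge. Set the variables in $S\setminus T$ equal to $x$, and set all other variables to $1$. It follows that $\mu(S)x^{\alpha m}+\mu(T)$ is log-concave for $x>0$.

If $\alpha m>1$, the logarithmic derivative of this function is positive and tends to $0$ as $x\to0$, which contradicts concavity. So $m\le1/\alpha<2$, and Theorem 6 applies.

*The case $m=2$.* Write $S\setminus T=\{1,2\}$ and $T\setminus S=\{3,4\}$, and let $c_{ij}=\mu((S\cap T)+i+j)$. The sets between $S\cap T$ and $S\cup T$ form a face. By Lemma 7, the quadratic $\sum_{i<j}c_{ij}z_iz_j$ in four variables is $\alpha$-fractionally log-concave.

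Scale the four variables by $rst$, $r/(st)$, $s/(rt)$ and $t/(rs)$. This multiplies $c_{12},c_{13},c_{14}$ by $r^2,s^2,t^2$, and divides $c_{34},c_{24},c_{23}$ by the same three numbers. We can thus balance each complementary pair, passing to a limit if a coefficient vanishes. Hence
$$A_1(z_1z_2+z_3z_4)+A_2(z_1z_3+z_2z_4)+A_3(z_1z_4+z_2z_3)$$
is $\alpha$-fractionally log-concave, where $A_1=\sqrt{c_{12}c_{34}}>0$, $A_2=\sqrt{c_{13}c_{24}}$ and $A_3=\sqrt{c_{14}c_{23}}$. In particular,
$$A_1\big((1+x)^{2\alpha}+(1-x)^{2\alpha}\big)+2(A_2+A_3)(1-x^2)^\alpha$$
is log-concave on $(-1,1)$.

This function is even, so its second derivative at $0$ is nonpositive. That is,
$$4\alpha(2\alpha-1)A_1-4\alpha(A_2+A_3)\le0.$$
Therefore $A_1^2\le\kappa\max\{A_2^2,A_3^2\}$, which is (16).

*The case $m\ge3$.* Fix $\zeta>0$, and put $q_j=\mu(T+i-j)+\zeta$ for $j\in T\setminus S$. Take any $i'\in(S\setminus T)-i$. Choose $j'\in T\setminus S$ to maximize $\mu(S-i'+j')\,q_{j'}$. Since $\Omega$ is the family of bases of a matroid, this maximum is positive. So $S'=S-i'+j'$ lies in $\Omega$.

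Apply the induction hypothesis to $S'$, $T$ and $i$. It gives $j\in T\setminus S'$ such that $S''=S'-i+j$ satisfies
$$\mu(S')\mu(T)\le\kappa^{m-2}\mu(S'')\,q_j.$$
In particular, $S''\in\Omega$. The case $m=2$, applied to $S$ and $S''$, gives
$$\mu(S)\mu(S'')\le\kappa\max\{\mu(S-i+j)\mu(S'),\ \mu(S-i+j')\mu(S-i'+j)\}.$$
By the choice of $j'$, we have $\mu(S-i'+j)\,q_j\le\mu(S')\,q_{j'}$. Combine these three inequalities and cancel $\mu(S')>0$. The result is
$$\mu(S)\mu(T)\le\kappa^{m-1}\max_{y\in T\setminus S}\mu(S-i+y)\,q_y.$$
Letting $\zeta\to0$ proves (16). ∎

## 6 Sampling with the Up-Down Walk

*Proof of Corollary 5.* Let $\mu^*$ be the law of $[n]\setminus S$ for $S\sim\mu$. In the matroid case, $\mu^*$ is the distribution on bases of the dual matroid with weights $1/w_i$, so it is log-concave [AOV18]. In the strongly Rayleigh case, $g_{\mu^*}=z_1\cdots z_n\,g_\mu(1/z_1,\dots,1/z_n)$ is homogeneous and real stable, so it is also log-concave [BBL09, BH20].

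The distribution $\mu^*$ has rank $n-k$ and diameter at most $k$. Its down-up walk is the complement of the up-down walk for $\mu$. Theorem 1 therefore gives a mixing time of $O((n-k)\log(k/\epsilon))$.

For a matroid, the greedy algorithm finds a starting basis with $n$ queries. In a step from $S$, the set $S+x$ contains a unique circuit. We must delete an element $y$ of that circuit with probability proportional to $1/w_y$.

Give each $y\in S+x$ an independent exponential variable of rate $1/w_y$, and sort $S+x$ in increasing order of these variables. The first element of the circuit in this order has the required law. Deleting a prefix of the order leaves an independent set exactly when the prefix contains that element. A standard binary search therefore finds it with $\lceil\log_2(k+1)\rceil$ independence queries. Multiplying by the number of steps proves the corollary. ∎
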